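# Estimating the Entropy of a Stationary Gaussian Record without Smoothness: A Cube Law in the Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback-Leibler distance from a source to a model set equals the description complexity of the set minus the entropy of the source. We ask whether this entropy can be estimated from one record of a zero-mean stationary Gaussian process. The only prior information is a white noise floor and a bound $e^{\Lambda}$ on the ratio of the total power to that floor. The spectrum need not be smooth and may contain lines.

For a large record length $N$ and $C\log\log N\le\Lambda\le\sqrt N$, the minimax error in the entropy per sample of the record is of order $\min\{\Lambda,\Lambda^3/\log N\}$. When the noise variance is known, the minimax error in the reconstruction error of the optimal denoiser is of order $\min\{1,\Lambda^2/\log N\}$. Uniformly consistent estimation is therefore possible exactly when $\Lambda=o((\log N)^{1/3})$ for the first quantity and $\Lambda=o((\log N)^{1/2})$ for the second.

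The lower bounds already hold for spectral densities between $1$ and $e^\Lambda$. For such densities, and with the further restriction $\Lambda\le\sqrt{\log N}$, the cube law also governs the distance to any set of at most $e^{\sqrt N}$ zero-mean Gaussian models that respect the noise floor.

## 1 Introduction

A fitted model raises two questions. Is it better than its competitors, and is it close to the source of the data? Criteria such as AIC [1] and MDL [15] address the first. The second is the problem of quality evaluation, and it matters most when none of the competing model sets contains the source.

Beheshti's minimum description complexity (MDC) method [2] treats both questions through the Kullback-Leibler distance. This distance is an expected codelength, called the description complexity, minus the entropy of the source. The entropy cancels when model sets are compared [2, Section 5.1]. It does not cancel when a model is accepted because its distance is below a threshold, as in [2, Section 5.2.3]. For a linear system in white Gaussian noise of known variance the entropy is a known constant, and [2] obtains data-based bounds with no prior bound on the unmodeled dynamics. More general model sets, and a fuller treatment of time series, are left there for future work.

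For a time series the unmodeled dynamics enter the entropy itself. The usual remedy is to assume a smooth spectrum, but that is a prior bound on the very dynamics whose effect is to be measured. Without it there are $N$ unknown covariances and a single vector of $N$ observations.

We determine what can be learned in this situation. The answer is governed by the logarithmic dynamic range $\Lambda$. In the main regime the best possible error in the entropy is of order $\Lambda^3/\log N$. In other words, the record length needed for a fixed accuracy is exponential in the cube of the signal-to-noise ratio in decibels. For periodic records the error is of order $N^{-1/2}$ for every $\Lambda$, so the customary circulant approximation hides the whole difficulty.

The estimator rests on two facts. On average, a diagonal entry of the inverse covariance in the Fourier basis depends only on nearby frequencies. Also, by spectral factorization, one record gives a bounded unbiased estimate of the negative exponential of any positive linear functional of the covariance. The lower bound hides a weak colored noise behind a comb of slightly displaced spectral lines.

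The paper is organized as follows. Section 2 gives notation and reviews earlier work. Section 3 states the problem and the main theorem. Section 4 constructs the estimators and Section 5 proves their optimality. Section 6 applies the result to MDC, and Section 7 concludes. Proofs of the technical lemmas are in the appendices.

## 2 Background

### 2.1 Notations and Definitions

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $m$ for Lebesgue measure on the circle, normalized to mass one. For a finite measure $\mu$, the $n\times n$ Toeplitz matrix $T_n(\mu)$ has entries $\int e^{i(s-t)\theta}d\mu$, and $T_n(f)=T_n(f\,m)$.

A *polynomial* is a polynomial in $e^{-i\theta}$. For $\xi\in\mathbb C^N$ put

$$\hat\xi(\theta)=\sum_{t=0}^{N-1}\xi_te^{-it\theta},\qquad e(\theta)=N^{-1/2}(e^{it\theta})_{t=0}^{N-1}.$$

Then

$$e(\theta)^*\xi=\frac{\hat\xi(\theta)}{\sqrt N},\qquad \xi^*T_N(\mu)\xi=\int|\hat\xi|^2d\mu,\qquad T_N(\mu)=N\int e(\theta)e(\theta)^*d\mu .$$

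The symbol $\preceq$ denotes the semidefinite order, $\|\cdot\|_F$ the Frobenius norm, and $p_V$ the density of $\mathcal N(0,V)$ on $\mathbb R^N$.

### 2.2 Existing Methods

**Log-periodogram methods.** Davis and Jones [5] and Hannan and Nicholls [8] estimate the innovation variance of a fixed regular process by averaging the log-periodogram. If the covariance is circulant, the real Fourier coordinates of the record are independent. The average of their log-squares, after subtraction of a constant, then estimates the normalized log-determinant with variance $\pi^2/(2N)$, whatever the eigenvalues are. Toeplitz matrices have no common eigenbasis, so this argument does not extend to them uniformly.

**Covariance estimation and order selection.** Optimal estimates of a Toeplitz covariance are known under smoothness or decay assumptions [4, 11]. Such assumptions can be traded for repeated independent records [6]. The efficiency theory of autoregressive order selection [16, 9] allows infinite order, but for a fixed process with summable coefficients.

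**Spectral functionals.** Cai, Liang and Zhou [3] study the entropy of a Gaussian vector from independent copies. Kong and Valiant [12] estimate covariance eigenvalues through their moments, also from independent copies. Here there is only one copy, and the eigenvalues must be resolved on a logarithmic scale.

### 2.3 Tools

The proofs borrow several known ideas:

- localization of Christoffel functions by rapidly decreasing polynomials, as in [14];
- the Paley-Wiener argument for tube domains [18, Chapter III];
- the relation between entropy and mean-square error [7];
- moment-matching priors [13, 19] and the second moment method for mixtures [10].

We use the classical inequalities of Bernstein and Chebyshev for polynomials, the Fejér-Riesz factorization, and the representation of a positive semidefinite Toeplitz matrix by a measure.

We also use the strong Szegő theorem [17, Chapter 6]. For real Lipschitz $g$ with Fourier coefficients $g_k$, the sequence $\log\det T_n(e^g)-ng_0$ increases to $\sum_{k\ge1}k|g_k|^2$. By the Cauchy-Schwarz inequality,

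$$\log\det T_n(e^g)\le n\int g\,dm+\tfrac12\|g\|_{L^2(m)}\|g'\|_{L^2(m)}.\tag{2.1}$$

**Lemma 1** For positive integers $d,\ell$ there is a polynomial $\varphi$ of degree at most $d$ such that $\varphi(0)=1$ and

$$|\varphi(\theta)|\le\min\Big\{1,\Big(\frac{\pi\ell}{d|\theta|}\Big)^{\ell}\Big\},\qquad|\theta|\le\pi .$$

**Proof** Take $s=\lfloor d/\ell\rfloor+1$ and $\varphi(\theta)=(s^{-1}\sum_{t=0}^{s-1}e^{-it\theta})^\ell$. The inner average has modulus at most $\min\{1,\pi/(s|\theta|)\}$. $\diamondsuit$

## 3 Problem Statement and Main Result

One record $y\sim\mathcal N(0,T)$ is observed, where $T=T_N(\mu)$ and the even spectral measure $\mu$ is unknown. Put $K=e^\Lambda$ and consider the classes

$$\mathcal M(\Lambda)=\Big\{\mu:\ \mu\ge m,\ \int d\mu\le K\Big\},\qquad \mathcal F(\Lambda)=\{f\,m:\ 1\le f\le K\}.$$

Clearly $\mathcal F(\Lambda)\subset\mathcal M(\Lambda)$. A member of $\mathcal M(\Lambda)$ describes data $y=\bar y+w$, where $w$ is white Gaussian noise of unit variance and $\bar y$ is an independent stationary Gaussian signal of power at most $K-1$.

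**Definition 3.1** The entropy per sample and the optimal reconstruction error are

$$H(T)=\frac1{2N}\log\det(2\pi e\,T),$$

$$D(T)=\frac1N E\|\bar y-E(\bar y\mid y)\|^2=1-\frac1N\operatorname{tr}T^{-1}.$$

Both refer to the finite record. The entropy rate of the infinite process is not determined by the law of $y$.

**Theorem 3.1** There are absolute constants $c,C,C_0,N_0$ such that the following hold for $N\ge N_0$.

(a) If $\Lambda\ge\log\log N$, there are estimators, depending only on $y$, $N$ and $\Lambda$, such that for every $\mu\in\mathcal M(\Lambda)$,

$$E|\hat H-H|\le C\min\Big\{\Lambda,\frac{\Lambda^3}{\log N}\Big\},\qquad E|\hat D-D|\le C\min\Big\{1,\frac{\Lambda^2}{\log N}\Big\}.$$

(b) If $C_0\log\log N\le\Lambda\le\sqrt N$, all estimators satisfy

$$\sup_{\mathcal F(\Lambda)}E|\hat H-H|\ge c\min\Big\{\Lambda,\frac{\Lambda^3}{\log N}\Big\},\qquad \sup_{\mathcal F(\Lambda)}E|\hat D-D|\ge c\min\Big\{1,\frac{\Lambda^2}{\log N}\Big\}.$$

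**Corollary 1** Let $\Lambda_N\ge0$ be any sequence. Over either class, the minimax error for $H$ tends to zero if and only if $\Lambda_N=o((\log N)^{1/3})$. The minimax error for $D$ tends to zero if and only if $\Lambda_N=o((\log N)^{1/2})$.

**Proof** The classes increase with $\Lambda$. For sufficiency, apply (a) with $\max\{\Lambda_N,\log\log N\}$. For necessity, apply (b) along a subsequence, with a small fixed multiple of the threshold in place of $\Lambda_N$. $\diamondsuit$

## 4 New Estimation Method

This section proves Theorem 3.1(a). Let

$$n=\lfloor c_1\log N/\Lambda\rfloor,$$

where the absolute constant $c_1\le1$ is fixed below. We always have $0\le D\le1$ and $0\le N^{-1}\log\det T\le\Lambda$. If $n<20\Lambda$, then $\Lambda^2/\log N\ge c$ and constant estimators suffice. We may therefore assume

$$20\le20\Lambda\le n\le\log N\le K\le e^{\sqrt{\log N}}.\tag{4.1}$$

### 4.1 Localization in Frequency

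Let $\theta_k=2\pi k/N$ and $e_k=e(\theta_k)$, with indices taken modulo $N$. These vectors form an orthonormal basis. Define

$$U_k=[e_{k-n},\dots,e_{k+n}],\qquad S_k=U_k^*TU_k\succeq I,$$

and let $u$ be the central coordinate vector of $\mathbb C^{2n+1}$.

**Lemma 2** For every $\mu\in\mathcal M(\Lambda)$,

$$0\le\frac1N\operatorname{tr}T^{-1}-\frac1N\sum_ku^*S_k^{-1}u\le\frac{C\Lambda}{n}.$$

**Proof** In Appendix A.1. $\diamondsuit$

Each block $S_k$ has only $O(n)$ free parameters. To see this, put $v(\theta)=\sqrt N\,U_0^*e(\theta)$ and let $W$ be the real span of the matrices $v(\theta)v(\theta)^*$. Then

$$S_k=\int v(\theta-\theta_k)v(\theta-\theta_k)^*d\mu\in W,\tag{4.2}$$

and the choice $\mu=m$ shows that $I\in W$.

With $z=e^{i\theta}$, the entries of $v$ are $N^{-1/2}(1-z^N)/(1-ze^{-i\theta_j})$ for $|j|\le n$. Over a common denominator, $v$ is a scalar function times a vector polynomial in $z$ of degree $2n$. Hence every $vv^*$ is a multiple of $\sum_{|s|\le2n}z^sA_s$, for fixed matrices $A_s$. It follows that

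$$q:=\dim W\le4n+1 .$$

### 4.2 A Laplace Representation

Give $W$ the inner product $\langle Q,S\rangle=\operatorname{tr}QS$ and the associated Lebesgue measure. Define the dual cone

$$\mathcal C=\{Q\in W:\ \langle Q,S\rangle\ge0\text{ for all }S\in W\text{ with }S\succeq0\}.$$

We approximate $u^*S^{-1}u$ by

$$\Phi(S)=\frac{u^*(S+K^{-1}I)^{-1}u}{\det\big(I+K^{-4}(S+K^{-1}I)\big)^{q+1}} .$$

For $S\succeq I$,

$$0\le u^*S^{-1}u-\Phi(S)\le K^{-1}+(q+1)K^{-4}\operatorname{tr}(S+K^{-1}I).$$

The average of $\operatorname{tr}S_k$ over $k$ is at most $(2n+1)K$, and $n\le K$. Therefore

$$\frac1N\sum_k|u^*S_k^{-1}u-\Phi(S_k)|\le\frac CK\le\frac Cn.\tag{4.3}$$

**Lemma 3** There is a real function $h$ on $\mathcal C$ such that, for all positive semidefinite $S\in W$,

$$\Phi(S)=\int_{\mathcal C}h(Q)e^{-\langle Q,S\rangle}dQ,\qquad \int_{\mathcal C}(1+\|Q\|_F)|h(Q)|\,dQ\le e^{Cn\Lambda}.$$

**Proof** In Appendix A.2. $\diamondsuit$

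The constant in Lemma 3 does not depend on $c_1$. Fix $c_1$ so that $e^{Cn\Lambda}\le N^{1/8}$.

### 4.3 Expected Value and Variance of the Estimator

For $Q\in\mathcal C$, the function

$$p_{k,Q}(\theta)=v(\theta-\theta_k)^*Q\,v(\theta-\theta_k)$$

is a nonnegative trigonometric polynomial of degree less than $N$. By the Fejér-Riesz theorem there is a real vector $\xi_{k,Q}\in\mathbb R^N$ with

$$|\hat\xi_{k,Q}(\theta)|^2=p_{k,Q}(\theta)+p_{k,Q}(-\theta).$$

We take the minimum-phase factor with nonnegative first entry, which is a Borel function of $Q$. Since $\mu$ is even, (4.2) shows that $\xi_{k,Q}^Ty$ has variance $2\langle Q,S_k\rangle$. Thus

$$E\cos(\xi_{k,Q}^Ty)=e^{-\langle Q,S_k\rangle}.$$

This identity takes the place of independent copies of the record. Define

$$\hat D(y)=1-\frac1N\sum_k\int_{\mathcal C}h(Q)\cos(\xi_{k,Q}^Ty)\,dQ .$$

Then $E\hat D=1-N^{-1}\sum_k\Phi(S_k)$. By Lemma 2 and (4.3),

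$$|E\hat D-D|\le\frac{C\Lambda}{n}\le\frac{C\Lambda^2}{\log N}.\tag{4.4}$$

For the variance, let $X,X'$ be centered and jointly Gaussian, with covariance $\gamma$. Then

$$0\le\operatorname{cov}(\cos X,\cos X')=e^{-(EX^2+EX'^2)/2}(\cosh\gamma-1)\le\tfrac12(1-e^{-|\gamma|})^2\le|\gamma|.$$

For two of the filters above, $|\gamma|\le\int|\hat\xi_{k,Q}||\hat\xi_{k',Q'}|\,d\mu$. The Dirichlet kernel bound $\sum_l|e_l^*e(\theta)|\le C\log N$ gives

$$\sum_k|\hat\xi_{k,Q}(\theta)|\le\|Q\|_F^{1/2}\sum_k\big(\|v(\theta-\theta_k)\|+\|v(-\theta-\theta_k)\|\big)\le C\|Q\|_F^{1/2}\,n\sqrt N\log N .$$

By Lemma 3 and (4.1),

$$\operatorname{var}\hat D\le CN^{-2}\cdot N^{1/4}\cdot n^2N(\log N)^2\cdot K\le CN^{-1/2}.$$

Together with (4.4), this proves the bound for $D$.

### 4.4 Estimation of the Entropy

For $s\ge1$ let $T_s=I+(T-I)/s$. This matrix comes from a member of $\mathcal M(\Lambda)$. It is the covariance of $y_s=(y+\sqrt{s-1}\,w')/\sqrt s$, where $w'$ is an independent standard Gaussian vector.

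Apply the identity $\log\tau=\int_1^\infty\frac{\tau-1}{s+\tau-1}\frac{ds}s$ to each eigenvalue of $T$. This gives

$$H(T)=\frac12\log(2\pi e)+\frac12\int_1^\infty D(T_s)\frac{ds}s .$$

Since $D(T_s)\le K/s$, the range $s>K^2$ contributes at most $1/K\le1/\log N$. Put

$$\hat H=\frac12\log(2\pi e)+\frac12\int_1^{K^2}E\big(\hat D(y_s)\mid y\big)\frac{ds}s .$$

Then $E|\hat H-H|\le\Lambda\cdot C\Lambda^2/\log N+1/\log N$. This completes the proof of Theorem 3.1(a). $\diamondsuit$

The three factors of $\Lambda$ have separate origins. One comes from localization, one from the variance constraint $n\Lambda\le c_1\log N$, and one from the integral over noise levels.

## 5 Optimality of the Method

This section proves Theorem 3.1(b). Let $M<N$ be odd, put $\rho=1-M/N$, and let $L\ge1$. For a sufficiently large absolute constant $C_*$, assume

$$\rho\le\frac1{C_*},\qquad L\ge C_*\log\frac L\rho,\qquad \frac{L^2}\rho\ge C_*\log N,\qquad \rho N\ge C_*L .\tag{5.1}$$

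Define

$$\eta=e^{-L},\quad b=\eta^8,\quad a=\eta^9,\quad r=\Big\lfloor\frac{10^{-5}L}{\rho}\Big\rfloor,\quad J=\Big\lfloor\frac{\rho N}{100L}\Big\rfloor,\quad B=\frac NJ .$$

Then $r$ and $J$ are large, and $100L/\rho\le B\le200L/\rho$. In Sections 5.1 and 5.2 and in Appendices B and C, the constants $c,C$ do not depend on $C_*$. We repeatedly use one consequence of (5.1): once $C_*$ is large enough, any fixed power of $L/\rho$, $B$, $r$ or $\log N$ is smaller than any fixed positive power of $1/\eta$.

### 5.1 Two Priors

**The lines.** For $|l|\le(M-1)/2$ put

$$x_l=\frac{2\pi l}M,\qquad \omega_l=x_l+\frac{\eta\delta_l}N,\qquad A=\sum_le(\omega_l)e(\omega_l)^* .$$

The displacements $\delta_l$, $l\ge1$, are independent and uniform on $[-1,1]$, and $\delta_{-l}=-\delta_l$. The matrix $A$ is real and Toeplitz, of rank $M$.

**The noise levels.** By Chebyshev's extremal inequality, every algebraic polynomial $P$ of degree at most $r$ satisfies

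$$|P(0)|\le\Big(\frac{r+1}{r-1}\Big)^r\max_{[b/r^2,\,b]}|P|\le9\max_{[b/r^2,\,b]}|P| .$$

By the Hahn-Banach theorem, evaluation of these polynomials at $0$ is represented by a signed measure $\nu_+-\nu_-$ on $[b/r^2,b]$ of total variation at most $9$. The masses satisfy $|\nu_+|=1+|\nu_-|\le5$.

Let $\pi_0$ be the normalization of $\nu_+$. Let $\pi_1$ be the normalization of $\nu_-$ plus a unit atom at zero. Then:

- $\pi_0$ and $\pi_1$ have equal moments up to order $r$;
- $\pi_0$ is supported on $[b/r^2,b]$;
- $\pi_1$ is supported on $[0,b]$, and $\pi_1(\{0\})\ge1/5$.

**The covariance.** For $1\le j\le J$ let $I_j=\{\theta:\pi(j-1)/J\le|\theta|<\pi j/J\}$ and $G_j=T_N(1_{I_j})$, so that $\sum_jG_j=I$. Under prior $i\in\{0,1\}$, draw $\lambda_1,\dots,\lambda_J$ from $\pi_i$, independently of each other and of the displacements. Set

$$T=A+\sum_j\lambda_jG_j+aI .\tag{5.2}$$

### 5.2 Comparison of the Priors

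The priors give different small eigenvalues but nearly the same law for the record.

**Lemma 4** Let $\tau_1\le\dots\le\tau_N$ be the eigenvalues of (5.2), and put $\sigma^2=be^{-L/50}$.

1. Under both priors, the largest $M$ eigenvalues lie in $[1/2,4]$ and are within $C\eta$ of numbers that depend only on $M$ and $N$. The smallest $\rho N$ lie in $[a,2b]$.
2. Under prior 0, all eigenvalues are at least $b/r^2$.
3. Under prior 1, with probability at least $0.9$, at least $\rho N/75$ eigenvalues are at most $\sigma^2$.

**Proof** In Appendix B.1. $\diamondsuit$

**Lemma 5** If $T$ is real, Toeplitz and $aI\preceq T\preceq4I$, with $0<a\le1$, then $T=T_N(f)$ for an even function $f$ with $0\le f\le C/a$.

**Proof** In Appendix B.2. $\diamondsuit$

**Lemma 6** The marginal laws of $y\sim\mathcal N(0,T)$ under the two priors are at total variation distance at most $0.1$.

**Proof** In Appendix C. $\diamondsuit$

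### 5.3 Proof of the Lower Bound

Replace $T$ by $\tilde T=I+T/\sigma^2$. The new record is obtained from the old one by scaling and adding independent white noise, so Lemma 6 still applies. By Lemma 5, $\tilde T$ has a spectral density between $1$ and $1+C/a^2\le e^{20L}$.

Under prior 0, Lemma 4 gives

$$\sum_{i\le\rho N}\log(\sigma^2+\tau_i)\ge\rho N\log\frac b{r^2},\qquad \operatorname{tr}\tilde T^{-1}\le\rho Nr^2e^{-L/50}+2N\sigma^2\le\frac{\rho N}{300}.$$

Under prior 1, with probability at least $0.9$,

$$\sum_{i\le\rho N}\log(\sigma^2+\tau_i)\le\rho N\Big(\log(3b)-\frac L{3750}\Big),\qquad \operatorname{tr}\tilde T^{-1}\ge\frac{\rho N}{150}.$$

The largest $M$ eigenvalues contribute a common constant to $\log\det\tilde T$, up to an error $C\eta N$. Hence, outside an event of probability $0.1$ under prior 1, the values of $H(\tilde T)$ under the two priors are separated by a gap $c\rho L$. The values of $D(\tilde T)$ are separated by a gap $\rho/300$.

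Given an estimator, test the priors by comparing it with the midpoint of the gap. By Lemma 6 the two error probabilities of this test sum to at least $0.9$. So, under one of the priors, the estimator misses by half the gap with probability at least $0.4$. The minimax errors over $\mathcal F(20L)$ are therefore at least $c\rho L$ for $H$ and $c\rho$ for $D$.

Finally, take $L=\Lambda/20$ and choose the odd integer $M$ so that

$$\frac{\rho^*}2\le\rho\le\rho^*,\qquad \rho^*=\frac1{C_*}\min\Big\{1,\frac{L^2}{\log N}\Big\}.$$

The first and third conditions of (5.1) are immediate. Also $L/\rho\le2C_*\max\{L,\log N\}$. This gives the second condition when $\Lambda\ge C_0\log\log N$ and the fourth when $\Lambda\le\sqrt N$, provided $C_0$ and $N_0$ are large. Theorem 3.1(b) follows. $\diamondsuit$

## 6 Application: Distance to a Model Set

In the terminology of [2], a Gaussian model with covariance $\Sigma$ has description complexity $\mathrm{DC}(\Sigma)=-N^{-1}E\log p_\Sigma(y)$. Its Kullback-Leibler distance per sample from the source is

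$$\Delta(\Sigma)=\mathrm{DC}(\Sigma)-H(T).$$

Define $\hat\Delta(\Sigma)=-N^{-1}\log p_\Sigma(y)-\hat H$.

**Theorem 6.1** Let $N$ be sufficiently large and $C_0\log\log N\le\Lambda\le\sqrt{\log N}$. Let $\mathcal S$ be any nonempty set of at most $e^{\sqrt N}$ covariance matrices $\Sigma\succeq I$. Then

$$\sup_{\mathcal F(\Lambda)}E\max_{\Sigma\in\mathcal S}|\hat\Delta(\Sigma)-\Delta(\Sigma)|\le\frac{C\Lambda^3}{\log N}.$$

Conversely, every estimator of $\min_{\Sigma\in\mathcal S}\Delta(\Sigma)$ has worst-case expected error at least $c\Lambda^3/\log N$ over $\mathcal F(\Lambda)$.

**Proof** The difference $-N^{-1}\log p_\Sigma(y)-\mathrm{DC}(\Sigma)$ has the form $(2N)^{-1}\sum_i\alpha_i(g_i^2-1)$, where the $g_i$ are independent standard Gaussian variables and $0\le\alpha_i\le K$. For $|s|\le1/4$ we have $Ee^{s(g_i^2-1)}\le e^{2s^2}$. Take $t=N^{-1/4}/(4K)$. The expected maximum over $\mathcal S$ of the absolute difference is then at most

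$$\frac{\log(2|\mathcal S|)+2t^2K^2N}{2Nt}\le CKN^{-1/4}=o(1/\log N).$$

The upper bound now follows from Theorem 3.1(a). The same estimate converts any estimator of $\min_{\mathcal S}\Delta$ into an estimator of $H$, with additional error $o(1/\log N)$. Theorem 3.1(b) gives the converse. $\diamondsuit$

The upper bound is simultaneous, so it covers a model selected from $\mathcal S$ with the same data. The source need not belong to $\mathcal S$. The proof also separates the two questions of the introduction. Models can be compared with an error that decays as a power of $N$, while their absolute quality can be evaluated only at a logarithmic rate.

## 7 Conclusion and Future Work

For a stationary Gaussian record with a known noise floor and power bound, quality evaluation does not require a smooth spectrum. Uniformly consistent estimation is limited by the dynamic range instead. The threshold is $\Lambda$ of order $(\log N)^{1/3}$ for the entropy and $(\log N)^{1/2}$ for the optimal reconstruction error.

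These are worst-case results. The hard sources have correlations that extend over the whole record, the constants have not been optimized, and no claim is made that the estimator is practical. For $\Lambda<C_0\log\log N$ we have proved consistency but have not determined the optimal rate. Non-Gaussian sources also remain open, as do error bounds that shrink automatically when the spectrum is regular.

## Appendix A: Proofs for the Estimator

### A.1 Proof of Lemma 2

Write $\|\xi\|_T^2=\xi^*T\xi$ and consider the function $2\operatorname{Re}e_k^*\xi-\|\xi\|_T^2$. Its maximum over $\mathbb C^N$ is $e_k^*T^{-1}e_k$. Its maximum over the range of $U_k$ is $u^*S_k^{-1}u$. Summing over $k$ gives the first inequality.

For the second, put $\ell=\lceil2\Lambda\rceil$ and $d=\lceil2\ell N/n\rceil<N$. Let $X=T_{N-d}(\mu)^{-1}\oplus0$. By the block inversion formula, $T^{-1}-X$ is positive semidefinite of rank at most $d$. It is also at most $I$. Hence the numbers $\kappa_k=e_k^*Xe_k\in[0,1]$ satisfy

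$$\sum_k\kappa_k\ge\operatorname{tr}T^{-1}-d.\tag{A.1}$$

Fix $k$ and let $\xi=Xe_k$. Then $\|\xi\|\le1$ and $e_k^*\xi=\|\xi\|_T^2=\kappa_k$, and $\hat\xi$ has degree less than $N-d$. With $\varphi$ from Lemma 1, define $\zeta\in\mathbb C^N$ by $\hat\zeta(\theta)=\hat\xi(\theta)\varphi(\theta-\theta_k)$. Then

$$e_k^*\zeta=\kappa_k,\qquad\|\zeta\|_T^2\le\kappa_k,\qquad e_l^*\zeta=(e_l^*\xi)\,\varphi(\theta_l-\theta_k).$$

Let $\zeta'$ be the orthogonal projection of $\zeta$ on the range of $U_k$. The triangle and Cauchy-Schwarz inequalities give $\|\zeta-\zeta'\|_T\le\epsilon_k$, where

$$\epsilon_k^2=\sum_{|l-k|>n}|\varphi(\theta_l-\theta_k)|^2\,e_l^*Te_l$$

and distances between indices are cyclic. For $n<|j|\le N/2$ we have $|\varphi(\theta_j)|\le(n/(4|j|))^\ell$. Since $N^{-1}\operatorname{tr}T\le K$,

$$\frac1N\sum_k\epsilon_k^2\le2n\,16^{-\ell}K\le2K^{-3}.$$

Using $\zeta'$ in the maximum over the range of $U_k$ gives

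$$u^*S_k^{-1}u\ge2\kappa_k-(\sqrt{\kappa_k}+\epsilon_k)^2\ge\kappa_k-2\epsilon_k-\epsilon_k^2 .$$

Average over $k$ and apply (A.1). The total loss is at most $d/N+C/K\le C\Lambda/n$. $\diamondsuit$

### A.2 Proof of Lemma 3

Call $X\in W$ admissible if $X\succeq-(2K)^{-1}I$. Let $S=X+iY$, with $X$ admissible and $Y\in W$. The Hermitian part of $S+K^{-1}I$ is at least $(2K)^{-1}I$, so its inverse has norm at most $2K$. All singular values of $I+K^{-4}(S+K^{-1}I)$ are at least one, and the largest is at least $K^{-4}\|Y\|$. Thus $\Phi$ is holomorphic near these points, and

$$|\Phi(X+iY)|\le2K\max\Big\{1,\frac{\|Y\|_F}{K^4\sqrt{2n+1}}\Big\}^{-(q+1)} .$$

Since $q\le4n+1$ and $n\le K$, integration in polar coordinates gives $\int_W|\Phi(X+iY)|\,dY\le e^{Cn\Lambda}$, uniformly in admissible $X$. Define

$$h(Q)=(2\pi)^{-q}\int_W\Phi(X+iY)\,e^{\langle Q,X\rangle+i\langle Q,Y\rangle}dY .$$

This does not depend on the admissible $X$. To compare $X$ with $X'$, integrate first along the direction $X'-X$ and shift that contour by Cauchy's theorem. The admissible set is convex, and the decay above justifies the shift. Therefore

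$$|h(Q)|\le e^{Cn\Lambda}e^{\langle Q,X\rangle}\quad\text{for every admissible }X.\tag{A.2}$$

If $Q\notin\mathcal C$, there is $X_0\succeq0$ in $W$ with $\langle Q,X_0\rangle<0$. Taking $X=sX_0$ in (A.2) and letting $s\to\infty$ gives $h(Q)=0$.

If $0\ne Q\in\mathcal C$, pair $Q$ with the positive semidefinite matrix $I-Q/\|Q\|_F\in W$. This gives $\operatorname{tr}Q\ge\|Q\|_F$. Taking $X=-(2K)^{-1}I$ in (A.2) then yields

$$|h(Q)|\le e^{Cn\Lambda}e^{-\|Q\|_F/(2K)} .$$

Integration gives the stated bound, because $(q+1)!\,(2K)^{q+1}\le e^{Cn\Lambda}$. Fourier inversion at $Y=0$ gives the representation. Finally, $\Phi$ is real on positive semidefinite matrices, so $h$ may be replaced by its real part. $\diamondsuit$

## Appendix B: Eigenvalues and Spectral Densities

### B.1 Proof of Lemma 4

Let $E_1$ and $E_0$ be the $N\times M$ matrices with columns $e(\omega_l)$ and $e(x_l)$. The $(s,t)$ entry of $E_0E_0^*$ is $M/N$ if $s\equiv t\pmod M$, and zero otherwise. So each of its $M$ nonzero eigenvalues is $M/N$ or $2M/N$. Moreover,

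$$E_1-E_0=\sum_{k\ge1}\frac{(i\eta)^k}{k!}\operatorname{diag}(t/N)^kE_0\operatorname{diag}(\delta_l)^k ,$$

and this has norm at most $2\eta$. In particular,

$$\tfrac12I\preceq E_1^*E_1\preceq3I.\tag{B.1}$$

Since $A=E_1E_1^*$ and $aI\preceq T-A\preceq2bI$, part 1 follows. Part 2 holds because $\sum_jG_j=I$.

For part 3 we use the null space of $A$. Let

$$P(\theta)=\prod_l(e^{-i\theta}-e^{-i\omega_l}),\qquad P_0(\theta)=e^{-iM\theta}-1 .$$

Away from the points $x_l$, write $P=P_0\prod_l(1+\epsilon_l)$, where $|\epsilon_l|\le\eta/(N|e^{-i\theta}-e^{-ix_l}|)$. For the point $x_l$ nearest to $\theta$ we have $|P_0\epsilon_l|\le\eta$. The other $|\epsilon_l|$ sum to at most $C\eta\log N$. Hence $\|P-P_0\|_\infty\le C\eta\log N\le1/2$.

The null vectors of $A$ are those with $\hat\xi=Pg$, where $g$ has degree less than $\rho N$. For such $g$ we have $\|P_0g\|_2^2=2\|g\|_2^2$, and so $\|Pg\|_2\ge(\sqrt2-\frac12)\|g\|_2$. Also $|P|\le5/2$. With $f=a+\sum_j\lambda_j1_{I_j}$, it follows that

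$$\frac{\xi^*T\xi}{\|\xi\|^2}\le8\,\frac{\int|g|^2f\,dm}{\|g\|_2^2}.$$

By the min-max principle,

$$\sum_{i\le\rho N}\log\tau_i\le\rho N\log8+\log\det T_{\rho N}(f).$$

Under prior 1, Chebyshev's inequality shows that at least $J/10$ of the $\lambda_j$ vanish, with probability at least $0.9$. Assume this event. On both arcs of each band with $\lambda_j=0$, let $\psi$ be a symmetric tent of height one, and let $\psi=0$ elsewhere. Then

$$f\le2be^{-L\psi},\qquad\int\psi\,dm\ge\frac1{20},\qquad|\psi'|\le J .$$

By (2.1) and $J\le\rho N/(100L)$,

$$\frac1{\rho N}\sum_{i\le\rho N}\log\frac b{\tau_i}\ge\frac L{20}-\frac L{200}-\log16\ge\frac L{30}.$$

Each term of this average is at most $\log(b/a)=L$. If a fraction $\alpha$ of the terms are at least $L/50$, then $\alpha L+L/50\ge L/30$. Thus $\alpha\ge1/75$. $\diamondsuit$

### B.2 Proof of Lemma 5

The matrix $(1-|s-t|/N)$ is positive semidefinite with unit diagonal, so entrywise multiplication by it is a contraction in operator norm. Entrywise multiplication by $(|s-t|/N)$ therefore has norm at most two.

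Let $\epsilon=a/20$ and $T'_{st}=T_{st}e^{\epsilon|s-t|/N}$. Expanding the exponential gives $\|T'-T\|\le4(e^{2\epsilon}-1)\le a$. Thus $0\preceq T'\preceq5I$, and $T'=T_N(\mu')$ for an even positive measure $\mu'$. Let $f$ be the convolution of $\mu'$ with the Poisson kernel of radius $e^{-\epsilon/N}$. Then $T_N(f)=T$.

The bound $e(\theta)^*T'e(\theta)\le5$ shows that every arc of length $2\pi/N$ has $\mu'$-measure at most $C/N$. The Poisson kernel is unimodal, with mean one and maximum at most $CN/\epsilon$. Its suprema over the $N$ arcs of an equal partition therefore sum to at most $CN/\epsilon$. Hence $f\le C/a$. $\diamondsuit$

## Appendix C: Proof of Lemma 6

The main point is that two independently displaced combs, taken together, see the directions that each comb misses. Throughout this appendix, $\ell=\lceil5L\rceil$.

### C.1 Sampling Inequalities

**Lemma C1** Let $g$ be a polynomial of degree at most $2\rho N$. If at most $r$ of the points $x_l$ are deleted, the maximum of $|g|$ over the remaining points is at least $\eta^{1/2}\|g\|_\infty$.

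**Proof** Normalize $g$ so that $\|g\|_\infty=g(2\pi t_0/M)=1$ for some real $t_0$. Put

$$p=\Big\lfloor\frac1{1000\rho}\Big\rfloor,\qquad s=r+1,\qquad G(t)=\operatorname{Re}\big(g(2\pi t/M)^p\big).$$

Bernstein's inequality gives $|G^{(s)}|\le(4\pi\rho Np/M)^s\le70^{-s}$.

Since $2s\le M$, there are integers $t_1<\dots<t_s$ within distance $s$ of $t_0$ whose points have not been deleted. Lagrange interpolation at these integers, with its remainder, gives

$$1=G(t_0)\le\max_i|G(t_i)|\sum_{i=1}^s\frac{s^{s-1}}{(i-1)!\,(s-i)!}+\frac{(s/70)^s}{s!}\le\frac{(2e)^s}2\max_i|G(t_i)|+\frac12 .$$

So at one of the remaining points, $|g|\ge e^{-2s/p}\ge e^{-4000\rho(r+1)}\ge e^{-L/2}$. $\diamondsuit$

**Lemma C2** Let $\omega_l,\omega_l'$ correspond to arbitrary displacements $\delta_l,\delta_l'\in[-1,1]$. Suppose that $|\delta_l-\delta_l'|\ge\eta$ for all but at most $r$ indices. Then every polynomial $F$ of degree less than $N+\rho N$ satisfies

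$$\|F\|_\infty\le\eta^{-3}\max_l\max\{|F(\omega_l)|,|F(\omega_l')|\}.$$

**Proof** Suppose that $\|F\|_\infty=1$ and that all the samples have modulus less than $\eta^3$. Bernstein's inequality gives $|F'|\le2N$ and $|F''|\le4N^2$. Hence $|F(x_l)|\le3\eta$ for every $l$. At a nonexceptional index, $|\omega_l-\omega_l'|\ge\eta^2/N$, and comparison with the difference quotient gives $|F'(x_l)|\le6\eta N$.

Write $F=F_0+P_0g$, with $\deg F_0<M$ and $\deg g<2\rho N$. The polynomial $F_0$ interpolates $F$ at the points $x_l$, and the Lebesgue constant of these points is at most $C\log N$. Therefore

$$\|F_0\|_\infty\le C\eta\log N,\qquad\|F_0'\|_\infty\le C\eta N\log N .$$

Since $F'(x_l)=F_0'(x_l)-iMg(x_l)$, we get $|g(x_l)|\le C\eta\log N$ at the nonexceptional indices. Lemma C1 gives $\|g\|_\infty\le C\eta^{1/2}\log N$. Then $\|F\|_\infty\le C\eta^{1/2}\log N<1$, a contradiction. $\diamondsuit$

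### C.2 Reduction to One Band

Change the law of $\lambda_j$ from $\pi_0$ to $\pi_1$, one index at a time. Fix $j$ and define

$$I^+=\{\theta:\operatorname{dist}(\theta,I_j)\le\pi/J\},\qquad \mathcal L=\{l:x_l\in I^+\},$$

$$G=G_j,\qquad V=aI+\sum_{l\in\mathcal L}e(\omega_l)e(\omega_l)^* .$$

The set $I^+$ is symmetric and consists of at most two arcs. With $w=Nm(I^+)\le3B$,

$$(1-\rho)w-2\le|\mathcal L|\le4B .$$

The record is the sum of a component with conditional covariance $V+\lambda_jG$ and a remainder. The two depend on disjoint sets of independent parameters, so they stay independent after averaging over the prior. The law of the remainder does not change in step $j$. This step therefore changes the law of the record by at most $\frac12\|q_0-q_1\|_1$ in total variation, where

$$q_i=E_\delta\int p_{V+\lambda G}\,d\pi_i(\lambda).$$

**Lemma C3** There is a deterministic real matrix $R$ such that, for all displacements and all $\lambda\in[0,b]$,

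$$V+\lambda G\prec R,\qquad\frac{\det R}{\det V}\le\eta^{-r/4}.$$

**Proof** Put $t(\theta)=N\operatorname{dist}(\theta,I^+)$. Define $\chi=1$ where $t\le10\ell$, and $\chi=\eta^{10}(10\ell/t)^2$ elsewhere. Set

$$R=aI+10B\,T_N(\chi).$$

Take $\varphi$ from Lemma 1 with $d=N$. For $l\in\mathcal L$ we have $|\varphi(\theta-\omega_l)|^2\le\chi(\theta)$. Indeed, where $t>10\ell$ the left side is at most $(3.5\ell/t)^{2\ell}\le e^{-2\ell}(10\ell/t)^2$.

The polynomial $\hat\xi\,\varphi(\cdot-\omega_l)$ has at most $2N$ coefficients. By the Cauchy-Schwarz inequality, $|\hat\xi(\omega_l)|^2\le2N\int|\hat\xi|^2\chi\,dm$. This says that $e(\omega_l)e(\omega_l)^*\preceq2T_N(\chi)$. Also $bG\preceq T_N(\chi)$ and $T_N(\chi)\succ0$. The first claim follows from $|\mathcal L|\le4B$.

The region $t>10\ell$ contributes to $R/a$ a positive semidefinite matrix of trace at most $C\eta BL\le1$. It therefore increases $\log\det(R/a)$ by at most one. The rest of the symbol of $R/a$ is at most $e^{\beta\psi}$, where $\beta=9L+\log(11B)$ and $\psi$ equals one for $t\le10\ell$, decreases linearly in $t$, and vanishes for $t\ge20\ell$. We have

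$$N\int\psi\,dm\le w+CL,\qquad\|\psi\|_2^2\le\frac{CB}N,\qquad\|\psi'\|_2^2\le\frac{CN}L .$$

By (2.1),

$$\log\det(R/a)\le w\big(9L+\log(11B)\big)+CL^2/\sqrt\rho .$$

On the other hand, (B.1) gives

$$\log\det(V/a)\ge|\mathcal L|\log\frac1{2a}\ge\big((1-\rho)w-2\big)(9L-\log2).$$

The leading terms cancel on subtraction. Since $\rho w\le600L$,

$$\log\frac{\det R}{\det V}\le C\,\frac{L^2}\rho\Big(\sqrt\rho+\frac{\log(L/\rho)}L\Big)\le\frac{Lr}4,$$

where the last step uses (5.1). $\diamondsuit$

### C.3 The Second Moment

Let $V'$ be built from an independent copy $\delta'$ of the displacements. Put $\nu=\pi_0-\pi_1$ and $\mathcal K(X,X')=\int p_Xp_{X'}/p_R$. By the Cauchy-Schwarz inequality,

$$\|q_0-q_1\|_1^2\le\int\frac{(q_0-q_1)^2}{p_R}=E_{\delta,\delta'}\iint\mathcal K(V+\lambda G,V'+\lambda'G)\,d\nu(\lambda)\,d\nu(\lambda').\tag{C.1}$$

By Lemma C3, the ratio $p_{V'+\lambda'G}/p_R$ is largest at the origin, where it is at most $\eta^{-r/8}$. Thus, for all $\lambda,\lambda'\in[0,b]$,

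$$0\le\mathcal K(V+\lambda G,V'+\lambda'G)\le\eta^{-r/8}.\tag{C.2}$$

Let $\mathcal E$ be the event that $|\delta_l-\delta_l'|<\eta$ for at most $r$ indices in $\mathcal L$. Apart from $l=0$, the indices form independent pairs $\pm l$, and each pair has this property with probability at most $\eta$. Hence

$$\Pr(\mathcal E^c)\le(4B\eta)^{\lceil r/2\rceil}\le\eta^{r/4}.\tag{C.3}$$

Assume $\mathcal E$, and take $\theta\in I_j$ and $\xi\in\mathbb C^N$. Let $\varphi$ be the polynomial of Lemma 1 with $d=\rho N$. Apply Lemma C2 to $F=\hat\xi\,\varphi(\cdot-\theta)$, using the auxiliary values $\delta_l=0$ and $\delta_l'=1$ for $l\notin\mathcal L$. The auxiliary points are at distance at least $\pi/(2J)$ from $\theta$. At such distances,

$$|\varphi|^2\le\Big(\frac{2\ell J}{\rho N}\Big)^{2\ell}\le e^{-2\ell}\le a .$$

Since $|\hat\xi|^2\le N\|\xi\|^2$, we obtain

$$|e(\theta)^*\xi|^2\le\eta^{-6}\,\xi^*(V+V')\xi .$$

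This holds for every $\xi$, so $e(\theta)^*(V+V')^{-1}e(\theta)\le\eta^{-6}$. Integrating over $I_j$ gives

$$\operatorname{tr}\,G(V+V')^{-1}\le B\eta^{-6}\le\eta^{-7}.\tag{C.4}$$

Now fix $\lambda'$. The ratio $p_{V'+\lambda'G}/p_R$ is a constant multiple of $p_Z$, where

$$Z=\big((V'+\lambda'G)^{-1}-R^{-1}\big)^{-1}\succeq V' .$$

The Gaussian integral then gives

$$\mathcal K(V+\lambda G,V'+\lambda'G)=\mathcal K(V,V'+\lambda'G)\,\det(I+\lambda X)^{-1/2},$$

where $X=(V+Z)^{-1/2}G(V+Z)^{-1/2}\succeq0$. By (C.4), $\operatorname{tr}X\le\eta^{-7}$.

The last factor is holomorphic in $\lambda$ and bounded by $\sqrt2$ on the disc $|\lambda|\le\eta^7/2$. By Cauchy's estimates, on $[0,b]=[0,\eta^8]$ it differs from its Taylor polynomial of degree $r$ by at most $(2\eta)^r$. The measure $\nu$ annihilates that polynomial and has total variation at most two. Combining this with (C.1), (C.2) and (C.3),

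$$\|q_0-q_1\|_1^2\le4\eta^{-r/8}\big((2\eta)^r+\eta^{r/4}\big)\le8\eta^{r/8}.$$

Summing over the $J\le N$ steps, the total variation distance between the two marginal laws is at most $2Ne^{-Lr/16}$. Since $Lr\ge cL^2/\rho\ge cC_*\log N$, this is at most $0.1$. $\diamondsuit$
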